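# Releasing a Vector-Valued Black Box Privately Costs the Square Root of Its Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

A data curator is often asked to release a vector $f(x)\in\mathbb R^p$ computed by a program whose sensitivity is claimed but not proved. A *privacy wrapper* must be $(\varepsilon,\delta)$-differentially private for every program, and accurate whenever the claim holds on the subsets of the actual dataset. For real-valued programs, wrappers are known to match the accuracy of a trusted claim. For vector-valued programs, the known Gaussian wrapper loses a factor of $\log(1/\delta)/\varepsilon$. We show that, for $\varepsilon\le1$ and $\delta\lesssim\varepsilon^2$, the optimal Euclidean error in every dimension is
$$\Theta\Big(\min\Big\{\frac p\varepsilon,\ \frac{\sqrt p\,\log(1/\delta)}{\varepsilon^{3/2}}\Big\}\Big).$$
Thus, in high dimension, the known loss can be reduced to its square root and no further. The lower bound holds even for a curator who knows the whole program. Up to a factor $\sqrt{\log(p\log(1/\delta)/\varepsilon)}$, it also holds on datasets of at most $\delta^{-1/2}$ records, provided $p$ and $1/\varepsilon$ are at most a small power of $1/\delta$.

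## 1 Introduction

In private learning, a curator holds a dataset $x$ and publishes a noisy version of a vector $f(x)\in\mathbb R^p$, such as the weights of a trained model. Write $\ell=\log(1/\delta)$. Suppose that adding one record to *any* dataset moves $f$ by at most $1$ in Euclidean norm. Then additive noise gives $(\varepsilon,\delta)$-differential privacy with error
$$O\big(\min\{p,\sqrt{p\ell}\}/\varepsilon\big)\tag{1}$$
(Hardt & Talwar, 2010; Dwork & Roth, 2014). Such a global bound is often unavailable:

(i) The program may come from an outside analyst, whose claim about its sensitivity cannot be trusted (Jha & Raskhodnikova, 2013).

(ii) A learning algorithm may be very stable when records are deleted from a typical sample, and much less stable on a worst-case sample (Ghazi et al., 2023).

In both cases the curator can still run $f$ on subsets of $x$ and check the claim there. This leads to the question:

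> *How accurately can a vector be released when its sensitivity bound is known to hold only on the subsets of the data?*

For $p=1$ nothing is lost. Cummings & Durfee (2020) attain error $O(1/\varepsilon)$ by examining all subsets of $x$. Linder et al. (2025) attain it while deleting only $\lambda=O(\ell/\varepsilon)$ records at a time, and prove that this *locality* is optimal.

These results leave the high-dimensional case open. Treating the coordinates separately certifies a Euclidean sensitivity of $\sqrt p$ instead of $1$. The wrapper of Kohli & Laskowski (2023) and its Gaussian version (Ghazi et al., 2023) handle vectors directly, but they multiply the noise by $\Theta(\lambda)$.

We answer the question up to absolute constants, through three results.

1. We give a Gaussian wrapper that multiplies the noise by only $O(\sqrt\lambda)$, in every dimension.
2. We give a wrapper with error $O(p/\varepsilon)$ in any norm. Both wrappers have locality $O(\ell/\varepsilon)$.
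3. We prove that the better of the two is optimal in the Euclidean norm, even among mechanisms with unlimited access to $f$.

The problem is related to Lipschitz extension. Purely private algorithms extend from any set of datasets (Borgs et al., 2018), which gives error $O(p/\varepsilon)$ if the whole of $f$ may be inspected. Good vector-valued extensions are known for particular graph statistics (Raskhodnikova & Smith, 2016; Aden-Ali et al., 2026), and the former paper shows that a constant-factor loss can be unavoidable. Hamming cubes give larger obstructions to extension from general sets (Johnson et al., 1986; see also Chakarov et al., 2026, Lemma 6.3). These do not apply directly to wrappers, because our hard function must be Lipschitz on a family that is *closed under taking subsets*.

### 1.1 The Penalized Center

The earlier vector-valued wrappers select one large subset $y\subseteq x$ on which the claim holds, and perturb $f(y)$. Neighboring datasets may select subsets at distance $\Theta(\lambda)$, which causes the loss. We use all such subsets at once and perturb
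$$F(x)=\operatorname*{argmin}_{z\in\mathbb R^p}\ \max_y\big\{\|z-f(y)\|_2^2-\Theta(\lambda)\,|x\setminus y|\big\}.$$
One record changes this objective by $O(\lambda)$ near its minimizer. The objective is strongly convex, so the minimizer moves by $O(\sqrt\lambda)$. Min-max problems of this kind are classical in Kirszbraun-type theorems, and the square root mirrors the extension of $\frac12$-Hölder maps into Hilbert space (Minty, 1970).

**Informal Theorem 1.1 (Gaussian Wrapper).** There is a wrapper with the following properties.

(i) **Unconditional Privacy:** It is $(\varepsilon,\delta)$-private for every $f$.

(ii) **Accuracy:** If the claim holds on the large subsets of $x$, it outputs $f(x)+\mathcal N(0,\sigma^2I_p)$ with $\sigma=O(\ell/\varepsilon^{3/2})$.

### 1.2 Lower Bounds: Hiding a Rough Function

Consider sums of nearly orthogonal vectors of length $\sqrt\lambda$. Changing $\lambda$ summands moves the sum by $O(\lambda)$, so the sum looks Lipschitz at scale $\lambda$. Changing one summand moves it by $\sqrt\lambda$, and we show that a private mechanism must pay for this.

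The main task is to hide this rough function within $O(\lambda)$ deletions of datasets on which the claim is true. We encode its inputs as vertices of a graph of large girth. Such a graph is locally a tree. On a tree, averaging along the path towards a root removes the roughness, but no root can be chosen consistently over the whole graph. We let the *deleted records* determine a probability distribution over roots, and this distribution is stable once enough records are missing.

The encoding uses mod-2 homology covers, as in Arzhantseva et al. (2012). Replacing an unstable choice by a slowly varying distribution follows the partitions of unity of Johnson et al. (1986) and Lee & Naor (2005).

**Informal Theorem 1.2 (Optimality).** For some $f$, every private mechanism has error $\Omega(\min\{p/\varepsilon,\sqrt p\,\ell/\varepsilon^{3/2}\})$ on a dataset all of whose subsets satisfy the claim.

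| Setting | Source | Euclidean error |
|---|---|---|
| Trusted global claim | Equation (1) | $O(\min\{p,\sqrt{p\ell}\}/\varepsilon)$ |
| Wrapper, $p=1$ | Linder et al. (2025) | $\Theta(1/\varepsilon)$ |
| Wrapper, any $p$ | Ghazi et al. (2023) | $O(\sqrt p\,\ell^{3/2}/\varepsilon^2)$ |
| Wrapper, any $p$ | Corollary 2.4 | $\Theta(\min\{p/\varepsilon,\ \sqrt p\,\ell/\varepsilon^{3/2}\})$ |

*Table 1: Error for claimed sensitivity 1. Other claimed values follow by rescaling.*

### 1.3 Notation and Background

Logarithms are natural, implied constants are absolute, and $\|\cdot\|$ is the Euclidean norm unless stated otherwise.

**Datasets.** A dataset is a finite subset of a universe $\mathcal U$. Two datasets are *neighbors* if they differ by the insertion of one record. A function is *$L$-Lipschitz on* a family of datasets if $\|f(y)-f(y')\|\le L$ for all neighbors in the family. We write
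$$\mathcal N_\lambda(x)=\{y\subseteq x:|x\setminus y|\le\lambda\},\qquad \mathcal H_f=\{x: f\text{ is 1-Lipschitz on the subsets of }x\}.$$

**Differential Privacy.** Two laws $P,P'$ are $(\varepsilon,\delta)$-*close* if $P(B)\le e^\varepsilon P'(B)+\delta$ for every event $B$, and the same holds with $P,P'$ exchanged. A mechanism $M$ is $(\varepsilon,\delta)$-*private* if its laws on neighbors are $(\varepsilon,\delta)$-close. By iteration,
$$\Pr[M(x)\in B]\ge e^{-\varepsilon k}\Pr[M(y)\in B]-k\delta\qquad\text{if }|x\triangle y|\le k.\tag{2}$$
We use two facts from Dwork & Roth (2014, Theorems B.1 and A.1). First, privacy parameters add under adaptive composition. Second, for $\varepsilon<1$, the laws $\mathcal N(z,\sigma^2I)$ and $\mathcal N(z',\sigma^2I)$ are $(\varepsilon,\delta)$-close if $\sigma>\|z-z'\|\sqrt{2\log(1.25/\delta)}/\varepsilon$.

**Privacy Wrappers.** An $(\varepsilon,\delta)$-*wrapper* is an algorithm with query access to $f$ and outputs in $\mathbb R^p\cup\{\bot\}$ that is $(\varepsilon,\delta)$-private for every $f$ (Kohli & Laskowski, 2023). It is *$\lambda$-local* if, on input $x$, it queries $f$ only on $\mathcal N_\lambda(x)$. A mechanism $M$ is *$\alpha$-accurate for $f$* if $\Pr[\|M(x)-f(x)\|\le\alpha]\ge2/3$ for every $x\in\mathcal H_f$.

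## 2 Main Results

This section states the results formally. The proofs are in the appendices.

### 2.1 Upper Bounds: Two Local Wrappers

Set
$$\varepsilon_0=\varepsilon/3,\qquad\delta_0=\delta/3,\qquad\tau=\lceil\log(1/\delta_0)/\varepsilon_0\rceil,\qquad r=2\tau+1.$$
For an integer $m$, call a dataset $y$ *$m$-stable* if $f$ is 1-Lipschitz on $\{y'\subseteq y:|y'|\ge m\}$. Subsets of $m$-stable sets are $m$-stable. Define
$$\Delta_m(x)=\min\{|x\setminus y|:y\subseteq x\text{ is $m$-stable}\},\qquad\mathcal C_m(x)=\{y\in\mathcal N_{2r}(x):y\text{ is $m$-stable}\}.$$
Let $\eta_1,\eta_2$ be independent, each taking the value $j\in\{-\tau,\dots,\tau\}$ with probability proportional to $e^{-\varepsilon_0|j|}$. Both wrappers begin with the noisy floor and private test of Kohli & Laskowski (2023), an instance of propose-test-release (Dwork & Lei, 2009).

**Step 1.** Set $m=|x|-5r+\eta_1$.

**Step 2.** If $\Delta_m(x)+\eta_2>\tau$, return $\bot$.

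**Step 3 (Gaussian wrapper).** Let $F(x)$ minimize
$$\Phi_x(z)=\max_{y\in\mathcal C_m(x)}\big\{\|z-f(y)\|^2-25r\,|x\setminus y|\big\}.$$
Return $F(x)+\mathcal N(0,\sigma^2I_p)$, where $\sigma=5\sqrt{2r\log(1.25/\delta_0)}/\varepsilon_0$.

**Step 3 (norm wrapper).** Return a sample from the density proportional to $\exp(-\varepsilon_0q_x(z)/4)$, where
$$q_x(z)=\min_{y\in\mathcal C_m(x)}\big\{\|z-f(y)\|+3|x\setminus y|\big\}.$$
In this wrapper $\|\cdot\|$ may be any norm, and stability is measured in that norm. The score $q_x$ is a local form of the infimal convolutions of McShane (1934) and Borgs et al. (2018).

**Theorem 2.1 (Vector-Valued Wrappers).** Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\lambda=6r=O(\ell/\varepsilon)$.

(i) **Unconditional Privacy:** Both algorithms are $\lambda$-local $(\varepsilon,\delta)$-wrappers.

(ii) **Gaussian Noise:** If $f$ is 1-Lipschitz on $\mathcal N_\lambda(x)$, the Gaussian wrapper outputs $f(x)+\mathcal N(0,\sigma^2I_p)$, with $\sigma=O(\ell/\varepsilon^{3/2})$.

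(iii) **Arbitrary Norms:** Under the same condition, the norm wrapper outputs $f(x)+Z$, where $Z$ has density proportional to $e^{-\varepsilon\|z\|/12}$ and $\mathbb E\|Z\|=12p/\varepsilon$.

For the $\ell_1$ norm, part (iii) gives independent Laplace noise of scale $12/\varepsilon$ in each coordinate. This extends the scalar guarantee of Linder et al. (2025) to every dimension.

### 2.2 Lower Bounds: The Square Root Is Necessary

**Assumption 2.2 (Privacy Regime).** We have $0<\varepsilon\le1$ and $0<\delta\le\varepsilon^2/C_0$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2.3 (Lower Bound).** There is an absolute constant $c>0$ such that the following hold under Assumption 2.2, for every $p\ge1$.

(i) **Sharp Bound:** There is an $\mathbb R^p$-valued function $f$ on the subsets of a finite universe such that every $(\varepsilon,\delta)$-private mechanism that is $\alpha$-accurate for $f$ has
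$$\alpha\ge c\min\Big\{\frac p\varepsilon,\ \frac{\sqrt p\,\ell}{\varepsilon^{3/2}}\Big\}.$$

(ii) **Small Datasets:** If also $p,1/\varepsilon\le\delta^{-1/200}$, there is such an $f$ for which
$$\alpha\ge c\min\Big\{\frac p\varepsilon,\ \frac{\sqrt p\,\ell}{\varepsilon^{3/2}\sqrt{\log(p\ell/\varepsilon)}}\Big\},$$
even if privacy and accuracy are required only on datasets of at most $\delta^{-1/2}$ records.

The datasets in (i) are very large. Part (ii) shows that the bound nearly persists when $\delta$ is much smaller than the inverse of the dataset size, as is customary.

### 2.3 Applications

#### 2.3.1 The Optimal Error of a Privacy Wrapper

**Corollary 2.4 (Optimal Error).** Let $\mathcal U$ be infinite and let Assumption 2.2 hold. The infimum of those $\alpha$ for which some $(\varepsilon,\delta)$-wrapper is $\alpha$-accurate for every $f$ is
$$\Theta\big(\min\{p/\varepsilon,\ \sqrt p\,\ell/\varepsilon^{3/2}\}\big).$$
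This order is attained with locality $O(\ell/\varepsilon)$.

Comparing with (1) gives three regimes. For $p\le\ell$, an untrusted claim costs only a constant factor. For $\ell\le p\le\ell^2/\varepsilon$, it costs $\Theta(\sqrt{p/\ell})$, and the pure-privacy rate $p/\varepsilon$ cannot be improved. For larger $p$, it costs $\Theta(\sqrt{\ell/\varepsilon})$.

#### 2.3.2 Sensitivity Preprocessing in High Dimension

Cummings & Durfee (2020) replace any real-valued $f$ by a globally 1-Lipschitz function that agrees with $f$ on $\mathcal H_f$. For Euclidean outputs, working coordinate by coordinate is nearly the best possible.

**Corollary 2.5 (Preprocessing).** Every $\mathbb R^p$-valued $f$ agrees on $\mathcal H_f$ with a globally $\sqrt p$-Lipschitz function. For each $p\ge2$, there is an $f$ such that every function agreeing with it on $\mathcal H_f$ has Lipschitz constant $\Omega(\sqrt{p/\log p})$.

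## 3 Discussion

We determined the Euclidean error of privacy wrappers with a claimed sensitivity bound. Unlike the scalar case, the vector-valued case has a cost, and the lower bound shows that this cost is information-theoretic.

Our wrappers make $|x|^{O(\ell/\varepsilon)}$ queries, which Linder et al. (2025) show to be necessary in general, already for $p=1$. Two questions remain. For small datasets, our bounds differ by up to $\sqrt{\log(p\ell/\varepsilon)}$. We also do not know the optimal error for a general norm.

## Appendix A: Proofs

### A.1 Lemmata

We state the three lemmata behind Theorem 2.3 here and prove them in Section A.2. The first is a standard property of random vectors.

**Lemma A.1 (Nearly Orthogonal Vectors).** For all $n,d\ge1$ there are unit vectors $a_1,\dots,a_n\in\mathbb R^d$ such that, for every $I\subseteq[n]$ of size $m\ge1$ and all choices of signs,
$$\Big\|\sum_{i\in I}\pm a_i\Big\|\le4\sqrt m+3m\sqrt{\log(8en/m)/d}.$$

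For $\xi\in\{0,1\}^n$, write $A\xi=\sum_i\xi_ia_i$. The next lemma shows that $A\xi$ is hard to release, even modulo a lattice and even with a small success probability. Like fingerprinting arguments (Steinke & Ullman, 2016), it studies correlations with individual records.

**Lemma A.2 (Private Sums).** Let $k,d\ge1$ and $N\ge2$ be integers. Let $n=dN$, $P=k\sqrt d$ and $\mathbb T=\mathbb R^d/(2\pi P\mathbb Z)^d$. Let $(Q_\xi)_{\xi\in\{0,1\}^n}$ be laws on $\mathbb T\cup\{\bot\}$ such that:

(i) $Q_{\xi'}(B)\ge e^{-2\varepsilon}Q_\xi(B)-2\delta$ for all events $B$ and all $\xi,\xi'$ differing in one bit;

(ii) each $Q_\xi$ gives mass at least $\gamma$ to the points within distance $\beta$ of $A\xi$ in $\mathbb T$.

Put $R=\sqrt{6\log(eN)/N}$. If $e^{-2\varepsilon k}\gamma/2-2k(R+\delta)\ge1/N$, then
$$\beta+k\ge\frac{k\sqrt d}{4+3\sqrt{\log(8eN)}}.$$

**Lemma A.3 (Hiding a Rough Function).** Let $n\ge3$, $T\ge2$ and $1\le s\le k\le\min\{n,T\}$ be integers. Let $g:\{0,1\}^n\to\mathbb R^p$ satisfy $\|g\|\le T$ and
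$$\|g(\xi)-g(\xi')\|\le s\quad\text{whenever $\xi,\xi'$ differ in at most $s$ bits.}\tag{3}$$
Then there are a finite set $Y$, a surjection $\omega\mapsto\xi(\omega)$ from $Y$ to $\{0,1\}^n$, datasets $y_\omega\subseteq S_\omega$ in a finite universe, and a function $f_0$ on datasets, such that:

(i) **Matching:** If $\xi,\xi'$ differ in one bit, there is a bijection $\omega\mapsto\omega'$ between their fibers with $|S_\omega\setminus S_{\omega'}|=|S_{\omega'}\setminus S_\omega|=1$.

(ii) **Proximity:** $|S_\omega\setminus y_\omega|=k$ and $\|f_0(y_\omega)-g(\xi(\omega))\|\le4k$.

(iii) **Regularity:** $f_0$ is $L$-Lipschitz on the subsets of each $y_\omega$.

One can arrange either of the following:

(a) $L=22$;

(b) $L=O(1+s\log(T\log n)/k)$, and $|S_\omega|=10^7n^4T^4$ for all $\omega$.

### A.2 Proofs of Lemmata

**Proof of Lemma A.1.** Draw the $a_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For a unit vector $z$ and a fixed signed sum $\Sigma$ of $m$ of them, Hoeffding's inequality gives $\Pr[\langle z,\Sigma\rangle>t]\le e^{-t^2d/(2m)}$.

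There are at most $(2en/m)^m$ such sums, and the sphere has a $\frac12$-net of size at most $5^d$. Take
$$t_m^2=\frac{2m}d\big(d\log5+m\log(8en/m)\big).$$
The probability that some sum of $m$ vectors has inner product greater than $t_m$ with some net point is at most $4^{-m}$. Since $\sum_m4^{-m}<1$, some choice of vectors has $\|\Sigma\|\le2t_m$ for all $m$ and all sums. This implies the stated bound. $\square$

**Proof of Lemma A.2.** We may assume $\beta+k<\pi P$, since otherwise the conclusion holds. A vector of norm at most $\beta+k$ is then the unique shortest representative of its class in $\mathbb T$.

Draw $X$ uniformly from $\{0,1\}^n$ and $\zeta\sim Q_X$. Let $Z$ be a shortest representative of $\zeta-AX$. Independently, draw $I\in[n]$ and $\varsigma\in\{\pm1\}$ uniformly. For $0\le j\le k$, put
$$E_j=\{\zeta\ne\bot,\ \|Z\|\le\beta+j,\ \varsigma\langle Z,a_I\rangle\ge j\},\qquad u_j=\Pr[E_j],\qquad\chi=\varsigma(2X_I-1).$$
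By (ii) and the symmetry of $\varsigma$, we have $u_0\ge\gamma/2$.

*The sign $\chi$ is nearly balanced on $E_j$.* Averaging over $I$ first gives
$$\big|\mathbb E[\chi\mathbf 1_{E_j}]\big|\le\mathbb E\sup_H\Big|\frac1n\sum_{i:\,a_i\in H}(2X_i-1)\Big|,$$
where $H$ ranges over the halfspaces of $\mathbb R^d$. By Sauer's lemma, halfspaces select at most $M_0=(en/(d+1))^{d+1}$ sets of indices. By Massart's lemma, the right side is at most $\sqrt{2\log(2M_0)/n}\le R$ (see Shalev-Shwartz & Ben-David, 2014, for both lemmas). Hence $\Pr[E_j,\chi=1]$ and $\Pr[E_j,\chi=-1]$ both lie within $R/2$ of $u_j/2$.

*Privacy moves mass from $E_j$ to $E_{j+1}$.* Suppose $\chi=1$, and flip $X_I$ while keeping $\zeta$ fixed. Then $\chi$ becomes $-1$ and $\zeta-AX$ increases by $\varsigma a_I$. So, for $j<k$, an output satisfying $E_j$ before the flip satisfies $E_{j+1}$ after it. The flip is a bijection between the triples $(X,I,\varsigma)$ with $\chi=1$ and those with $\chi=-1$. By (i),
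$$\Pr[E_{j+1},\chi=-1]\ge e^{-2\varepsilon}\Pr[E_j,\chi=1]-\delta.$$
Therefore $u_{j+1}\ge e^{-2\varepsilon}u_j-2(R+\delta)$. Iterating and using the hypothesis gives $u_k\ge1/N$.

*Conclusion.* The pair $(I,\varsigma)$ is independent of $Z$. So some $z$ with $\|z\|\le\beta+k$ satisfies $|\langle z,a_i\rangle|\ge k$ for at least $n/N=d$ indices. Sum $d$ of these vectors with the appropriate signs. Lemma A.1 yields
$$kd\le(\beta+k)\sqrt d\,\big(4+3\sqrt{\log(8eN)}\big).\qquad\square$$

**Proof of Lemma A.3.** Put $\Lambda=1000T$. Steps 1–4 are common to both versions. Step 5 completes (a), and Steps 6–7 complete (b).

**Step 1: A graph of large girth over the cube.** Call a word over $[n]$ *reduced* if consecutive letters differ. On reduced words of length at most $\Lambda$, let $\mathsf t_i$ swap $w$ and $wi$ whenever both are such words, and fix all other words. Then $\mathsf t_i$ is an involution. Applying $\mathsf t_{i_1},\dots,\mathsf t_{i_j}$ in turn, for a reduced word with $1\le j\le\Lambda$, sends the empty word to $i_1\cdots i_j$.

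Pair $\mathsf t_i$ with the $i$-th basis vector of $\mathbb Z_2^n$, and let $G$ be the Cayley graph of the finite group generated by these pairs. It is connected and $n$-regular, and its girth exceeds $\Lambda$. Each vertex $v$ has an image $\xi(v)\in\{0,1\}^n$ and one edge of each label $i$. Crossing that edge flips bit $i$. Write $g(v)=g(\xi(v))$, and let $\operatorname{dist}$ be the distance in $G$. Balls of radius $14T$ are isometrically embedded trees.

**Step 2: The datasets.** Color the edges of $G$ with colors from $[K]$ so that
$$\text{every connected subgraph with $m\le\Lambda$ edges has at least $m/2$ colors.}\tag{4}$$
Give each vertex $v$ a set $R_v$ of $k$ colors. These choices are made in Steps 5 and 6.

Fix a vertex $o$. Let $Y$ consist of the edge sets $\omega$ whose set of odd-degree vertices is $\{o\}\triangle\{v\}$ for some vertex $v$. This vertex $v=v(\omega)$ is unique, and every vertex occurs because $G$ is connected. Write $\omega_c$ for the edges of $\omega$ with color $c$. Define
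$$\xi(\omega)=\xi(v(\omega)),\qquad S_\omega=\{(c,\omega_c):c\in[K]\},\qquad y_\omega=\{(c,\omega_c):c\notin R_{v(\omega)}\}.$$
Toggling the edge with label $i$ at $v(\omega)$ is an involution of $Y$. It flips bit $i$ of $\xi(\omega)$ and replaces one record of $S_\omega$. This proves (i).

**Step 3: A stable center.** For a dataset $x$, let $D(x)$ be the set of colors with no record in $x$, and let $t(x)=|D(x)|$. With $\bar d=\min\{\operatorname{dist},\Lambda\}$, define
$$\varphi_x(v)=\min_{\omega:\,v(\omega)=v}|x\setminus S_\omega|,\qquad\Psi_x(u)=\max_v\{\bar d(u,v)-4\varphi_x(v)\}.$$
Let $\rho(x)$ minimize $\Psi_x$, with ties broken by a fixed order.

For the rest of the proof, fix $\omega^0\in Y$, put $v_0=v(\omega^0)$, and consider $x\subseteq y_{\omega^0}$ with $t(x)\le2T$. Note that $\varphi_x(v_0)=0$.

If $\omega$ attains $\varphi_x(v)$, then $\omega\triangle\omega^0$ contains a path from $v_0$ to $v$, by parity of degrees. Each color on this path that is not in $D(x)$ contributes a record to $x\setminus S_\omega$. Thus
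$$\text{some path from $v_0$ to $v$ has at most $\varphi_x(v)$ colors outside $D(x)$.}\tag{5}$$
Apply (4) to this path, or to its first $\Lambda$ edges if it is longer. We obtain
$$\bar d(v_0,v)\le2t(x)+2\varphi_x(v).\tag{6}$$
Hence $\Psi_x(v_0)\le2t(x)$. Since $\Psi_x(u)\ge\bar d(u,v_0)$ for every $u$,
$$\operatorname{dist}(\rho(x),v_0)\le2t(x)\le4T.\tag{7}$$

Now let $x'$ be $x$ with one record deleted, and suppose $t(x')\le2T$. We claim that
$$\operatorname{dist}(\rho(x),\rho(x'))\le9.\tag{8}$$
We have $\varphi_x-1\le\varphi_{x'}\le\varphi_x$, so $\Psi_x\le\Psi_{x'}\le\Psi_x+4$. It follows that $\Psi_x(\rho(x'))\le\min\Psi_x+4$.

Let $j$ be the distance in (8). Choose a vertex $u$ on the geodesic between the two centers, at distance at least $\lfloor j/2\rfloor$ from both. By (7) and the convexity of balls in a tree, $\operatorname{dist}(u,v_0)\le4T$. Let $v$ attain $\Psi_x(u)$. By (6),
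$$0\le\Psi_x(u)\le4T+\bar d(v_0,v)-\big(2\bar d(v_0,v)-8T\big),$$
so $\operatorname{dist}(v_0,v)\le12T$. All these vertices therefore lie in the tree around $v_0$. In a tree, the geodesic from $v$ to at least one of the two centers passes through $u$. At that center, $\Psi_x\ge\Psi_x(u)+\lfloor j/2\rfloor$. Hence $\lfloor j/2\rfloor\le4$, which proves (8).

**Step 4: Averaging towards a random root.** For vertices $u,w$ with $\operatorname{dist}(u,w)\le28T$, let $u=u_0,u_1,\dots$ follow the unique geodesic to $w$ and stay at $w$ after arriving. Put
$$h_w(u)=\frac1s\sum_{j=0}^{s-1}g(u_j).$$
Then $\|h_w(u)\|\le T$, and (3) gives
$$\|h_w(u)-g(u)\|\le s,\qquad\|h_w(u)-h_w(u_1)\|=\|g(u_0)-g(u_s)\|/s\le1.\tag{9}$$
Every edge of a tree joins a vertex to its successor towards $w$. So, for $w$ in the ball of radius $14T$ around $v_0$, the map $h_w$ is 1-Lipschitz on that ball.

Steps 5 and 7 construct probability vectors $\pi_x$ on the vertices, depending only on $x$, such that
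$$\pi_x\text{ is supported within distance $14T$ of $v_0$},\qquad\|\pi_x-\pi_{x'}\|_1\le\theta.\tag{10}$$
If $x$ is contained in some $y_\omega$ and $t(x)\le T+k$, define
$$f_0(x)=\Big(1-\frac{t(x)-k}T\Big)\sum_w\pi_x(w)\,h_w(\rho(x)).$$
Set $f_0=0$ on all other datasets. This definition does not depend on which $y_\omega$ contains $x$.

Consider neighbors $x'\subset x\subseteq y_{\omega^0}$. If $t(x)\ge T+k$, both values of $f_0$ are zero. Otherwise $k\le t(x)<t(x')\le T+k\le2T$, and we change the three ingredients in turn.

- Changing the scalar factor, which lies in $[0,1]$, costs at most $T\cdot(1/T)=1$.
- Changing the center costs at most $9$, by (8).
- Changing the weights costs at most $\theta s$. To see this, subtract $g(\rho(x'))$ from each $h_w(\rho(x'))$ and use (9) and (10).

So (iii) holds with $L=10+\theta s$.

For $x=y_{\omega^0}$ we have $t(x)=k$. By (9), (7) and (3),
$$\|f_0(x)-g(v_0)\|\le s+s\lceil2k/s\rceil\le4k.$$
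This proves (ii). It remains to obtain (4) and (10). We use the following bound for nonzero, nonnegative vectors:
$$\Big\|\frac\mu{\|\mu\|_1}-\frac{\mu'}{\|\mu'\|_1}\Big\|_1\le\frac{2\|\mu-\mu'\|_1}{\|\mu'\|_1}.\tag{11}$$

**Step 5: Version (a).** Give each edge its own color, so that (4) holds. Let $R_v$ consist of $k$ edges at $v$. Fix an endpoint $w_c$ of each edge $c$. For each $c\in D(x)$, place mass
$$\big(1-\operatorname{dist}(w_c,\rho(x))/(10T)\big)_+$$
at $w_c$, and normalize to obtain $\pi_x$.

By (7), the support lies within $14T$ of $v_0$. Also by (7), each of the $k$ edges of $R_{v_0}\subseteq D(x)$ contributes mass at least $1/2$. Passing to $x'$ adds one mass of size at most $1$. By (8), it changes each of at most $2T$ other masses by at most $9/(10T)$. The total change is at most $3$, so (11) gives $\theta=12/k$. Since $s\le k$, we may take $L=22$.

**Step 6: Few colors, for version (b).** Let $K=10^7n^4T^4$. We use the Lovász local lemma (Alon & Spencer, 2016, Chapter 5). Suppose each bad event $B$ is independent of the family of its non-neighbors. If there are $z_B\in[0,1)$ with $\Pr[B]\le z_B\prod_{B'\sim B}(1-z_{B'})$, then all bad events can be avoided. In particular, this is so if each event has fewer than $M_1$ neighbors and probability at most $1/(eM_1)$.

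*The coloring.* Color the edges independently and uniformly. A connected subgraph with $m\le\Lambda$ edges violates (4) only if more than $m/2$ of its edges repeat an earlier color. This has probability at most
$$2^m(\Lambda/K)^{m/2}\le(16n^2)^{-m}.$$
A given edge lies in at most $n^{2m}$ such subgraphs, since each is traced by a walk of length $2m$ from a fixed endpoint of that edge. Set $z_B=(8n^2)^{-m}$. The weights of the subgraphs through one edge sum to at most $1/7$. So the product over the subgraphs sharing an edge with $B$ is at least $2^{-m}$, and the local lemma gives (4).

*The sets $R_w$.* For a vertex $v$ and a set $D$ of at most $2T$ colors, let $V(v,D)$ be the set of vertices reachable from $v$ by a path with at most $k/4$ colors outside $D$.

Fix $\lfloor k/4\rfloor$ extra colors, and keep only the edges whose colors are extra or in $D$. At most $9T/4$ colors remain, so by (4) the component of $v$ has at most $5T$ edges. Hence $V(v,D)$ lies within distance $5T$ of $v$ and has at most $6TK^{k/4}$ elements.

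Choose the $R_w$ as independent uniform $k$-subsets of $[K]$. Call $w\in V(v,D)$ *active* for $(v,D)$ if $|R_w\cap D|\ge3k/4$. The expected number of active vertices is at most
$$6TK^{k/4}\cdot2^k(2T/K)^{3k/4}\le(24T^2/\sqrt K)^k\le1/2.$$
By independence, at least $J$ vertices are active with probability at most $2^{-J}$.

This event involves only the $R_w$ with $w$ within $5T$ of $v$. It therefore shares variables with fewer than $M_1=n^{10T+1}(K+1)^{2T}$ other such events. Take $J=\lceil\log_2(eM_1)\rceil$. By the local lemma, we can fix the $R_w$ so that every pair $(v,D)$ has fewer than $J$ active vertices. Note that $\log J=O(\log(T\log n))$.

**Step 7: The weights for version (b).** Let $q=\lceil\log J\rceil$ and
$$b_x(w)=\Big(1-\frac4k\big(\varphi_x(w)+|R_w\setminus D(x)|\big)\Big)_+.$$
Let $\pi_x$ be proportional to $b_x^q$. This is well defined because $b_x(v_0)=1$.

If $b_x(w)>0$, then (5) shows that $w$ is active for $(v_0,D(x))$. So the support has fewer than $J$ points and lies within $5T$ of $v_0$. The same holds for $x'$. Moreover $b_x\le b_{x'}\le b_x+8/k$. Summing over the support of $b_{x'}$, Hölder's inequality gives
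$$\sum_w(b_{x'}^q-b_x^q)\le\frac{8q}k\sum_wb_{x'}^{q-1}\le\frac{8q}kJ^{1/q}\Big(\sum_wb_{x'}^q\Big)^{1-1/q}\le\frac{8eq}k\sum_wb_{x'}^q.$$
The last step uses $\sum_wb_{x'}^q\ge1$. By (11), we may take $\theta=16eq/k$, which proves (b). $\square$

### A.3 Proof of Theorem 2.1

**Locality.** We have $m\ge|x|-6r$. Deciding stability requires only subsets of size at least $m$, and $\mathcal C_m(x)\subseteq\mathcal N_{2r}(x)$. So both wrappers are $6r$-local.

**Privacy of Steps 1 and 2.** Fix neighbors $x$ and $x'=x\cup\{i\}$. The noise puts mass at most $e^{-\varepsilon_0\tau}\le\delta_0$ on each endpoint of its range. Its law is therefore $(\varepsilon_0,\delta_0)$-close to its shift by one. This covers Step 1.

Since subsets of stable sets are stable, $\Delta_m(x)\le\Delta_m(x')\le\Delta_m(x)+1$ for every $m$. This covers Step 2.

By composition, it remains to show that the two laws in Step 3 are $(\varepsilon_0,\delta_0)$-close. We need this only for those $m$ with which at least one of the two runs can reach Step 3. For such $m$,
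$$m\le|x|+1-5r+\tau\le|x|-4r,\qquad\Delta_m(x),\ \Delta_m(x')\le2\tau+1=r.$$
Write $\mathcal C=\mathcal C_m(x)$ and $\mathcal C'=\mathcal C_m(x')$. We record four facts.

- **(F1)** Some $y_0\in\mathcal C$ has $|x\setminus y_0|\le r$.
- **(F2)** If $y\in\mathcal C$ and $|x\setminus y|<2r$, then $y\in\mathcal C'$ and $|x'\setminus y|=|x\setminus y|+1$.
- **(F3)** If $y'\in\mathcal C'$, then $y=y'\setminus\{i\}$ lies in $\mathcal C$ and $|x\setminus y|\le|x'\setminus y'|$.
- **(F4)** For $y,y'\in\mathcal C\cup\mathcal C'$, we have $\|f(y)-f(y')\|\le|y\triangle y'|\le5r$.

The first three follow from the definitions. For (F4), note that $|y\cap y'|\ge|x|-4r\ge m$. Pass from $y$ down to $y\cap y'$ and then up to $y'$, using the stability of both sets. Finally, $|y\triangle y'|\le4r+1$.

**Privacy of the Gaussian step.** The function $\Phi_x(z)-\|z\|^2$ is a maximum of affine functions, hence convex. So $\Phi_x$ has a unique minimizer $F=F(x)$, and
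$$\Phi_x(z)\ge\Phi_x(F)+\|z-F\|^2\quad\text{for all }z.\tag{12}$$
The same holds for $\Phi_{x'}$ and $F'=F(x')$.

Let $\mathcal K$ be the convex hull of $f(\mathcal C\cup\mathcal C')$. Projection onto $\mathcal K$ does not increase the distance to any of these values, so $F,F'\in\mathcal K$. By (F4), $\|z-f(y)\|\le5r$ for all $z\in\mathcal K$ and $y\in\mathcal C\cup\mathcal C'$.

Fix $z\in\mathcal K$. In $\Phi_x(z)$, a term with $|x\setminus y|=2r$ is at most $25r^2-50r^2=-25r^2$. The term of $y_0$ is at least $-25r^2$. So the maximum is attained at a set covered by (F2), and
$$\Phi_x(z)\le\Phi_{x'}(z)+25r.$$
Conversely, for $y'$ and $y$ as in (F3), fact (F4) gives $\|f(y)-f(y')\|\le1$. Hence $\|z-f(y')\|^2\le\|z-f(y)\|^2+10r$, and
$$\Phi_{x'}(z)\le\Phi_x(z)+10r.$$
Adding (12) for the two objectives gives
$$2\|F-F'\|^2\le\big(\Phi_x(F')-\Phi_{x'}(F')\big)+\big(\Phi_{x'}(F)-\Phi_x(F)\big)\le35r.$$
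Thus $\|F-F'\|<5\sqrt r$, and the two Gaussian laws are $(\varepsilon_0,\delta_0)$-close.

**Privacy of the norm step.** If $y\in\mathcal C$ has $|x\setminus y|=2r$, then $\|f(y)-f(y_0)\|\le3r$ by (F4). For every $z$,
$$\|z-f(y)\|+6r\ge\|z-f(y_0)\|+3|x\setminus y_0|.$$
So the minimum in $q_x(z)$ is attained at a set covered by (F2), and $q_{x'}\le q_x+3$. By (F3) and (F4), $q_x\le q_{x'}+1$.

The ratio of the unnormalized densities therefore lies in $[e^{-3\varepsilon_0/4},e^{\varepsilon_0/4}]$. After normalization it lies in $[e^{-\varepsilon_0},e^{\varepsilon_0}]$. This proves (i).

**Accuracy.** Suppose that $f$ is 1-Lipschitz on $\mathcal N_{6r}(x)$. Then $x$ is $m$-stable, so Step 2 never returns $\bot$. Also $\|f(x)-f(y)\|\le|x\setminus y|\le2r$ for all $y\in\mathcal C$.

It follows that $\Phi_x(f(x))=0$. The term $y=x$ gives $\Phi_x(z)\ge\|z-f(x)\|^2$. So $F(x)=f(x)$, which proves (ii).

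Similarly, the triangle inequality gives $q_x(z)=\|z-f(x)\|$. The norm of the noise has a Gamma law with shape $p$ and scale $12/\varepsilon$, which proves (iii). $\square$

### A.4 Proof of Theorem 2.3

We first fix a large absolute constant $C_1$, and then take $C_0$ large enough. Assumption 2.2 gives $1/\varepsilon\le e^{\ell/2}$ and makes $\ell$ as large as we need.

**Case 1: $p\le C_1\ell$.** We use a standard packing argument. By volume, the unit ball contains $10^p$ points at pairwise distance at least $1/10$. Let $h=\lceil p/(4C_1\varepsilon)\rceil$, and create $h$ records carrying each point. Let $f$ sum the points carried by a dataset. It is globally 1-Lipschitz.

Suppose $\alpha<h/20$. Each point gives a dataset of $h$ records, and the balls of radius $\alpha$ around the $10^p$ corresponding values of $f$ are disjoint. We have
$$\varepsilon h\le1+\min\{p,\ell\}/4,\qquad h\delta\le\ell e^{-\ell/2}\le e^{-\varepsilon h}/12.$$
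By (2), the output on the empty dataset lies in each ball with probability at least $\frac7{12}e^{-1-p/4}>10^{-p}$. This is impossible, so $\alpha\ge h/20=\Omega(p/\varepsilon)$. Under the hypothesis of (ii), $h\le\delta^{-1/2}$. Both parts follow in this case.

**Case 2: $p>C_1\ell$.** Put $b=1/200$ and
$$d=\lfloor p/2\rfloor,\quad k=\lfloor b\ell/\varepsilon\rfloor,\quad N=\lceil ke^{4b\ell}\rceil^3,\quad n=dN,\quad P=k\sqrt d,\quad T=k^2p.$$
For large $\ell$ we have $k\ge b\ell/(2\varepsilon)$, $k\delta\le\ell e^{-\ell/2}$ and $\log(8eN)\le4\ell$. Let $s$ be an integer with $1\le s\le\min\{k,d/\ell\}$, to be chosen at the end.

*The rough function.* Take the vectors of Lemma A.1. For $1\le m\le s$,
$$m\log(8en/m)=m\log(8eN)+m\log(d/m)\le5d.$$
So $\|A\xi-A\xi'\|\le(4+3\sqrt5)\sqrt m\le11\sqrt s$ when $\xi,\xi'$ differ in $m\le s$ bits.

With $\mathbb T$ as in Lemma A.2, define $\iota:\mathbb T\to\mathbb R^{2d}\subseteq\mathbb R^p$ by
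$$\iota(\zeta)=P\big(\cos(\zeta_j/P),\ \sin(\zeta_j/P)\big)_{j\le d}.$$
Comparing chords with arcs shows that $\iota$ multiplies distances by a factor between $2/\pi$ and $1$. Hence
$$g(\xi)=\frac{\sqrt s}{11}\,\iota(A\xi)$$
satisfies (3), and $\|g\|=\sqrt s\,kd/11\le T$. Apply Lemma A.3 and let $f=f_0/L$. Every $y_\omega$ belongs to $\mathcal H_f$.

*A mechanism on the cube.* Let $M$ be $(\varepsilon,\delta)$-private and $\alpha$-accurate for $f$. Define $Q_\xi$ as follows. Draw $\omega$ uniformly from the fiber of $\xi$ and run $M(S_\omega)$. If the result is $\bot$, output $\bot$. If it is a vector $z$, output a point $\zeta\in\mathbb T$ minimizing $\|\iota(\zeta)-11Lz/\sqrt s\|$.

By Lemma A.3(i) and (2), these laws satisfy hypothesis (i) of Lemma A.2. Since $|S_\omega\setminus y_\omega|=k$, inequality (2) also shows that $\|M(S_\omega)-f(y_\omega)\|\le\alpha$ with probability at least
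$$\tfrac23e^{-\varepsilon k}-k\delta\ge\tfrac12e^{-b\ell}=:\gamma.$$
On this event, Lemma A.3(ii) gives $\|Lz-g(\xi)\|\le L\alpha+4k$. By the choice of $\zeta$,
$$\|\iota(\zeta)-\iota(A\xi)\|\le22(L\alpha+4k)/\sqrt s.$$
So hypothesis (ii) of Lemma A.2 holds with $\beta=11\pi(L\alpha+4k)/\sqrt s$.

*Applying Lemma A.2.* For large $\ell$ we have $R\le N^{-1/3}$, so $kR\le e^{-4b\ell}$. Therefore
$$e^{-2\varepsilon k}\gamma/2-2k(R+\delta)\ge\tfrac14e^{-3b\ell}-2e^{-4b\ell}-2\ell e^{-\ell/2}\ge e^{-12b\ell}\ge1/N.$$
The lemma gives $\beta+k\ge k\sqrt{d/\ell}/10$. Equivalently,
$$L\alpha\ge\frac{k\sqrt s}{11\pi}\Big(\frac{\sqrt{d/\ell}}{10}-1\Big)-4k.$$
Since $p>C_1\ell$ with $C_1$ large, we conclude that
$$\alpha=\Omega\Big(\frac{\sqrt{s\,p\,\ell}}{L\,\varepsilon}\Big).\tag{13}$$

*Part (i).* Use version (a) of Lemma A.3 with $s=\min\{k,\lfloor d/\ell\rfloor\}$. Then $L=22$ and $s=\Omega(\min\{\ell/\varepsilon,p/\ell\})$. Substituting in (13) proves (i).

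*Part (ii).* Use version (b) with
$$s=\min\big\{\lceil k/\log(p\ell/\varepsilon)\rceil,\ \lfloor d/\ell\rfloor\big\}.$$
Here $p,1/\varepsilon\le e^{b\ell}$, so $\log(p\ell/\varepsilon)\le3b\ell\le6k$. Also $\log(T\log n)=O(\log(p\ell/\varepsilon))$. Thus $L=O(1)$, and (13) gives the stated bound.

Finally, $k\le e^{2b\ell}$, $n\le8e^{19b\ell}$ and $T\le e^{5b\ell}$. For large $\ell$,
$$|S_\omega|=10^7n^4T^4\le10^7\cdot8^4\,e^{0.48\ell}\le\delta^{-1/2}.$$
Every use of (2) above can be routed through subsets of the sets $S_\omega$, by deleting before inserting. So privacy and accuracy were needed only on datasets of at most $\delta^{-1/2}$ records. $\square$

## Appendix B: Proofs of Corollaries

**Proof of Corollary 2.4.** If $x\in\mathcal H_f$, then $f$ is 1-Lipschitz on $\mathcal N_\lambda(x)$. By Theorem 2.1 and Markov's inequality, the Gaussian wrapper is $\sigma\sqrt{3p}$-accurate and the norm wrapper is $(36p/\varepsilon)$-accurate. Choosing the better one gives the upper bound.

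For the lower bound, identify the finite universe of Theorem 2.3(i) with a subset of $\mathcal U$, and extend $f$ by zero. A wrapper run on this $f$ is a mechanism to which that theorem applies. $\square$

**Proof of Corollary 2.5.** For $x,y\in\mathcal H_f$, passing through $x\cap y$ gives $\|f(x)-f(y)\|\le|x\triangle y|$. Extend each coordinate by McShane's formula
$$\tilde f_j(x)=\inf_{y\in\mathcal H_f}\{f_j(y)+|x\triangle y|\}.$$
Each $\tilde f_j$ is 1-Lipschitz and agrees with $f_j$ on $\mathcal H_f$. So $\tilde f$ is $\sqrt p$-Lipschitz.

For the lower bound, take $f$ from Theorem 2.3(i) with $\varepsilon=1/p$ and $\delta=\varepsilon^2/C_0$. Then $\ell=O(\log p)$, and every $(\varepsilon,\delta)$-private mechanism has error $\Omega(p^2)$ on $\mathcal H_f$. Suppose a globally $L$-Lipschitz function agrees with $f$ on $\mathcal H_f$. Adding Gaussian noise to it gives error
$$O(L\sqrt{p\ell}/\varepsilon)=O(Lp^{3/2}\sqrt{\log p}).$$
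Hence $L=\Omega(\sqrt{p/\log p})$. $\square$
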